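# Optimal PAC Learning with Few Voters and Small ERM Calls: A Tight Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Majority-of-Three is an optimal PAC learner that evaluates three hypotheses per prediction, but it runs an empirical risk minimizer (ERM) on a third of the $m$ examples. The optimal learner of Høgsgaard (2025) runs the ERM on $O(d)$ examples, where $d$ is the VC-dimension, but it evaluates logarithmically many hypotheses. We determine the tradeoff between these two costs.

For constant confidence, $d\ge32$ and $3\le k\le2^{d-4}$, optimal learning with $k$ evaluations per prediction requires, and is possible with, ERM calls of size $\Theta(dK\ln(eK))$, where $K=(m/d)^{1/\lceil k/2\rceil}$. For three voters this is $\Theta(\sqrt{dm}\ln(m/d))$. The lower bound allows unlimited training and arbitrary adaptive prediction rules. For every $d$, the tradeoff ends at exactly $k=2^{d+1}-1$: from there on the call size need not grow with $m$, while one evaluation fewer forces polynomial growth.

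## 1 Introduction

In realizable PAC learning (Valiant, 1984; Vapnik and Chervonenkis, 1974), a target $c$ belongs to a class $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ of VC-dimension at most $d$. The learner receives $m$ independent points from a distribution $\mathcal D$, labelled by $c$. It seeks a predictor $h$ with small error $\mathcal L(h)=\mathcal D(h\ne c)$. For a failure probability $\delta$ we write
$$\varepsilon=\frac{d+\ln(1/\delta)}{m},$$
and we assume throughout that $d\ge1$ and $\varepsilon\le1/12$.

**Definition 1.** A learner is *optimal* if, for a universal constant $C_0$ and all $\mathcal H,c,\mathcal D,m,\delta$, its error is at most $C_0\varepsilon$ with probability at least $1-\delta$.

This rate cannot be improved (Ehrenfeucht et al., 1989). An ERM, meaning a fixed map that returns a member of $\mathcal H$ consistent with its input, comes within a logarithm of it.

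**Lemma 1** (Blumer et al., 1989). With probability at least $1-\gamma$ over $s\ge d$ independent examples, every consistent $h\in\mathcal H$ has error at most $2(d\log_2(2es/d)+\log_2(2/\gamma))/s$.

Hanneke (2016) removed the logarithm with a vote of polynomially many ERMs. Larsen (2023) needed only logarithmically many. Rawal and Zhivotovskiy (2026), building on Aden-Ali et al. (2024), showed that three suffice. All these learners call the ERM on $\Omega(m)$ examples. Høgsgaard (2025) reduced the call size to $550d$, using $O(\ln(1/(\varepsilon\delta)))$ voters. This leaves two questions:

1. Do calls of size $O(d)$ force logarithmic inference complexity, however much is spent on training?
2. Do three voters force calls of size $\Omega(m)$?

We study them in the following black-box model.

**Definition 2.** A *$(k,s)$-learner* knows $\mathcal X,d,\delta$, and accesses $\mathcal H$ only as follows.

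- During training it may call the ERM on any sequence of at most $s$ training examples, and evaluate returned hypotheses on training points. It may do both arbitrarily often.
- To predict at $x$, it evaluates at most $k$ returned hypotheses at $x$, chosen adaptively. Its choices and its prediction may depend arbitrarily on $x$ and on everything it has seen.

In Høgsgaard's notation, each call costs $U_T(s)$ and the inference complexity is $kU_I$. Our first result is a lower bound that holds for every sample size.

**Theorem 1.** Fix $m,d,r,s\ge1$ and a $(2r,s)$-learner. In each case below there are a finite domain, a class of VC-dimension at most $d$, a target and an ERM such that, under the uniform distribution and with probability at least $0.99$, the error is at least

- **(a)** $\frac18(\eta/2)^r$, if $d\ge32$, $r\le2^{d-5}$, $0<\eta\le2^{-16}$ and $s\le\frac{d}{32\eta}\ln\frac1\eta$;
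- **(b)** $\frac14(6s)^{-r}$, if $r\le2^d-1$;
- **(c)** $\frac14$, if $s<d$.

A plain majority vote matches part (a), with the optimal number of samples.

**Theorem 2.** Let $r\ge2$ and $K=\varepsilon^{-1/r}$. There is an optimal $(2r-1,s)$-learner with $s=O(dK\ln(eK))$ that outputs an unweighted majority vote. Its training uses $O(K\ln(m/\delta))$ ERM calls and, in expectation, $O\big(m(r+\ln^5(eK))\ln(m/\delta)\big)$ evaluations. All constants are universal.

**Corollary 1.** Fix a sufficiently large $C_0$. Let $d\ge32$, $\delta\le1/2$, $\varepsilon<1/(4C_0)$ and $3\le k\le2^{d-4}$. The least $s$ for which a $(k,s)$-learner guarantees error at most $C_0\varepsilon$ with probability $1-\delta$ is
$$\Theta\big(dK\ln(eK)\big),\qquad K=\varepsilon^{-1/\lceil k/2\rceil}.$$
The implied constants depend only on $C_0$.

**The answer to the first question is yes, up to a cap exponential in $d$.** For $d\ge32$, Theorem 1(a) with $\eta=2^{-16}$ shows that calls of size $550d$ force $\Omega(\min\{\ln(1/\varepsilon),2^d\})$ evaluations. Theorem 2 with $r=\lceil\ln(1/\varepsilon)\rceil$ uses calls of size $O(d)$. So when $\ln(1/\varepsilon)\le2^d$, the additive $\ln(1/\delta)$ is the only removable part of Høgsgaard's inference complexity.

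**The answer to the second question is no.** For constant $\delta$ and large $d$, the tight call sizes are as follows.

| Evaluations per prediction | Call size |
|---|---|
| 3 or 4 | $\Theta(d^{1/2}m^{1/2}\ln(m/d))$ |
| 5 or 6 | $\Theta(d^{2/3}m^{1/3}\ln(m/d))$ |
| $\Theta(\ln(m/d))$ | $\Theta(d)$ |

Our three-voter learner makes more calls than Majority-of-Three, but their total length and the number of training evaluations are both $\tilde O(m)$. If $U_T(s)=s^2$, for example, the time spent in the ERM falls from $\Theta(m^2)$ to $\tilde O(d^{1/2}m^{3/2})$.

Finally, we locate the cap exactly.

**Theorem 3.** For every $d\ge1$ there is an optimal $(2^{d+1}-1,\,s_0(d))$-learner, where $s_0(d)$ depends only on $d$. It outputs an unweighted majority vote.

By Theorem 1(b), an optimal learner with $2^{d+1}-2$ evaluations needs $s=\Omega(\varepsilon^{-1/(2^d-1)})$. Hence, for all fixed $d\ge1$, $k\ge3$ and $\delta\le1/2$, the least call size is $m^{1/\lceil k/2\rceil+o(1)}$ if $k\le2^{d+1}-2$, and is bounded otherwise.

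## 2 High-level proof sketch

A call of size about $(d/\eta)\ln(1/\eta)$ yields a hypothesis of error $\eta$. If $2r-1$ such hypotheses erred independently, their majority would have error $\Theta(\eta)^r$. Setting this equal to $\varepsilon$ gives $\eta\approx1/K$.

For the lower bound, we construct a class in which *every* $2r$ hypotheses obtainable from small calls behave as if they erred independently. Searching among them during training then cannot help.

For the upper bound, we build five pools of hypotheses from disjoint parts of the sample. Boosting ensures that only a small fraction of a pool errs at each of its training points. We then draw the voters independently from the pools. A pool may still be unreliable at some unseen points, but two independent pools are rarely unreliable at the same point.

## 3 Previous work and detailed proof sketch

### 3.1 Previous work

**Approach of Høgsgaard (2025).** This learner boosts small ERM calls into large-margin votes on structured subsamples, and keeps one random voter from each vote. We borrow the idea of sampling voters from boosted ensembles. His analysis controls the event that a constant fraction of the voters err, which leads to logarithmically many draws.

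**Approach of Schapire (1990) and Freund (1995).** Schapire's three-voter booster and Freund's boost-by-majority turn error $\eta$ into training error at most $(4\eta)^r$ with $2r-1$ voters. Freund also used independently erring hypotheses for lower bounds. The exponent $r$ is therefore classical. However, the standard generalization bounds for these votes lose logarithmic factors, and unrestricted independent errors do not form a class of bounded VC-dimension.

**Approach of Aden-Ali et al. (2024) and Rawal and Zhivotovskiy (2026).** These works bound the overlap of two independent ERM error sets. The first studies level sets of the probability that a point is misclassified. The second obtains all moments by conditioning on one test point at a time. Our Lemma 9 adapts their argument to sets that need not belong to a class of small VC-dimension.

**Approaches through the dual class.** Moran and Yehudayoff (2016) showed that $O(d^*)$ ERMs on $O(d)$ examples each can fit any realizable sample. Here $d^*\le2^{d+1}-1$ is the dual VC-dimension (Assouad, 1983). Montasser (2026) proved that adversarially robust learning can require $2^{d+1}-1$ oracle calls, and our Theorem 1(b) uses essentially his set system with hidden labels. Lemma 10, which gives the exact cap, is a fractional Helly statement in the spirit of Matoušek (2004).

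### 3.2 Detailed proof sketch

The lower bound uses a sparse random set system, as in the $\varepsilon$-net lower bound of Komlós, Pach and Woeginger (1992). We take about $\eta^{-d/4}$ sets on about $\eta^{-2^{d-3}}$ points. This is enough points for every $2r$ sets to intersect as independent sets would. It is still too few for any $d+1$ points to be shattered.

For the upper bound, consider the points where more than a fraction $2^{-j}$ of a pool errs. We bound the overlap of these sets for two independent pools, at every pair of scales $j,j'$. The bound is a geometric mean of one term for each scale, and this makes the sum over all scales converge. It has enough slack that scale $j$ need only be enforced on a fraction $(j+1)^42^{-j}$ of the sample. This is why the number of training evaluations stays nearly linear.

**Limitations.** The lower bound concerns black-box hypotheses and calls on training examples. For $d<32$, or for $2^{d-4}<k\le2^{d+1}-2$, our bounds on $s$ differ by a factor $O(d\ln(eK))$. Our $s_0(d)$ is triply exponential in $d$.

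**Structure of the paper.** Section 5 proves the lower bound. Section 6 proves Theorem 2, using lemmas established in Sections 7 and 9. Section 8 proves Theorem 3. One margin bound is deferred to the appendix.

## 4 Notation and Preliminaries

We take $\mathcal X$ and $\mathcal H$ to be countable. The letter $C$ denotes universal constants that may change from line to line. We write $\mathbb E_x$ for expectation over $x\sim\mathcal D$, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. By Markov's inequality, $Y\le e\|Y\|_q$ with probability at least $1-e^{-q}$.

A *pool* is a finite list of hypotheses from $\mathcal H$. Its *profile* $f(x)$ is the fraction of its entries that err at $x$. Given a threshold $\theta$, the pool is *heavy* at $x$ if $f(x)>\theta$.

**Lemma 2** (Vapnik and Chervonenkis, 1974; Anthony and Shawe-Taylor, 1993). Let $\mathcal V$ be a family of sets with at most $\Pi$ traces on any $2n$ points. Let $\hat\nu$ be the empirical measure of $n$ independent points from $\nu$. With probability at least $1-\gamma$, every $V\in\mathcal V$ satisfies
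$$\nu(V)\le2\hat\nu(V)+4\ln(4\Pi/\gamma)/n .$$

## 5 Lower Bound on the Inference Complexity

**Definition 3.** An *$(r,s,\beta)$-system* consists of subsets $E_1,\dots,E_N$ of a finite set $\Omega$, with $N\ge2r$, such that:

1. any $s$ points of $\Omega$ are all missed by some $E_j$;
2. for all disjoint $I,I'\subseteq[N]$ of size $r$, at least a fraction $\beta$ of $\Omega$ lies in $\bigcap_{i\in I}E_i\setminus\bigcup_{i\in I'}E_i$.

Its *dimension* is the VC-dimension of $\{\emptyset,E_1,\dots,E_N\}$.

The first lemma turns such a system into a hard learning problem. The second constructs one.

**Lemma 3.** Suppose there is an $(r,s,\beta)$-system of dimension at most $d$, with $\beta>0$. Then the conclusion of Theorem 1 holds with error at least $\beta/4$.

**Lemma 4.** Under the assumptions of Theorem 1(a), there is an $(r,s,\frac12(\eta/2)^r)$-system of dimension at most $d$.

*Proof of Theorem 1.* Part (a) follows from the two lemmas.

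For (b), let $N=r(s+1)$, let $\Omega$ consist of the $r$-subsets of $[N]$, and let $E_j=\{\omega:j\in\omega\}$. Any $s$ points together contain at most $rs<N$ indices, which gives property 1. The point $\omega=I$ gives property 2 with $\beta=\binom Nr^{-1}\ge(e(s+1))^{-r}\ge(6s)^{-r}$. Each of $d+1$ shattered points would lie in at least $2^d>r$ sets, so the dimension is at most $d$. Now apply Lemma 3.

For (c), choose $c$ uniformly at random on a large finite domain. Let $\mathcal H$ consist of $c$ and all functions with at most $s$ negative values. Its VC-dimension is at most $s+1\le d$. On an input of length at most $s$, the ERM returns the function that is negative exactly on the negative examples of that input. The predictor is then independent of the labels of all unseen points. On a large enough domain its error is at least $1/4$ with probability $0.99$, and averaging fixes $c$. ∎

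*Proof of Corollary 1.* Let $r=\lceil k/2\rceil$. The upper bound is Theorem 2. For the lower bound, put $\eta=2(16C_0\varepsilon)^{1/r}$. Then $2/K\le\eta\le32C_0/K$ and $\frac18(\eta/2)^r>C_0\varepsilon$. If $\eta\le2^{-16}$, part (a) forces $s>\frac d{32\eta}\ln\frac1\eta=\Omega(dK\ln(eK))$. Otherwise $K\le2^{21}C_0$, and part (c) forces $s\ge d$. ∎

*Proof of Lemma 3.* Let $\mathcal X$ be a large finite set. Give each $x$ an independent uniform pair $(\omega(x),c(x))\in\Omega\times\{-1,1\}$. Let $h_j$ disagree with $c$ exactly where $\omega(x)\in E_j$, and let $\mathcal H=\{c,h_1,\dots,h_N\}$. If $\mathcal H$ shatters some points, their images under $\omega$ are distinct and shattered by the system. So $\mathcal H$ has VC-dimension at most $d$.

The ERM returns the consistent $h_j$ of least index, or $c$ if there is none. By property 1, every call made by the learner returns some $h_j$.

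Condition on the learner's randomness, the training points, and their pairs $(\omega,c)$. These determine the whole training phase. The pairs at unseen points remain independent and uniform.

At an unseen $x$, the prediction is now a fixed decision tree of depth at most $2r$ in the variables $h_1(x),\dots,h_N(x)$. We may assume that every path reads exactly $2r$ distinct variables. Consider the path on which the first $r$ variables, indexed by $I$, equal $+1$, and the last $r$, indexed by $I'$, equal $-1$. This path is followed in both of these events:

- $c(x)=-1$, the hypotheses in $I$ err at $x$, and those in $I'$ do not;
- $c(x)=+1$, the hypotheses in $I'$ err at $x$, and those in $I$ do not.

By property 2, each event has probability at least $\beta/2$. The label at the end of the path is wrong in one of them.

Mistakes at different unseen points are independent. If $|\mathcal X|$ is large enough in terms of $m$ and $\beta$, Hoeffding's inequality gives error at least $\beta/4$ with probability $0.99$. Averaging over $(\omega,c)$ yields one fixed instance. ∎

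*Proof of Lemma 4.* Put $t=d+1$, $Q=2^{d-3}$ and $L=\ln(1/\eta)$, so that $r\le Q/4$. Take
$$|\Omega|=n=\lfloor\eta^{-Q}\rfloor,\qquad N=\lceil\eta^{-d/4}\rceil .$$
Then $2r\le N\le\eta^{-t/4}$. Place each point in each set independently with probability $\eta$.

*Property 1.* A given set misses $s$ given points with probability at least $(1-\eta)^s\ge e^{-2\eta s}\ge\eta^{d/16}$. So the property fails with probability at most $\exp(s\ln n-\eta^{-3d/16})$. Since $L^2\le1/\eta$, we have $s\ln n\le sQL\le d2^d\eta^{-2}$. Also $\eta^{-d/16}\ge\max\{2^d,\eta^{-2}\}$, so $\eta^{-3d/16}\ge4^d\eta^{-2}$. The failure probability is below $e^{-2}$.

*Property 2.* For fixed $I,I'$, each point independently has the required pattern with probability $p=(\eta(1-\eta))^r$. Here $p\ge(\eta/2)^r\ge\eta^{Q/2}$. By Chernoff's inequality and a union bound, the probability that some pair has fewer than $np/2$ such points is at most
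$$N^{2r}e^{-np/8}\le\exp\big(QtL/8-e^{QL/2}/16\big)<e^{-2}.$$
The last step uses $t\le QL$ and $QL\ge2^{29}$.

*Dimension.* Fix $t$ points, and fix $2^{t-1}=8Q$ subsets of them, each of size at least $t/2$. If the points are shattered, these subsets are the traces of distinct sets $E_j$. A given $E_j$ has a given one of these traces with probability at most $\eta^{t/2}$, and different $E_j$ are independent. So the points are shattered with probability at most $(N\eta^{t/2})^{8Q}\le\eta^{2tQ}$. A union bound over at most $n^t\le\eta^{-tQ}$ choices of points leaves $\eta^{tQ}<e^{-2}$.

The three failure probabilities sum to less than one. ∎

## 6 An Optimal PAC Learner with $2r-1$ Voters

We need three lemmas. The first describes the procedure that builds a pool, and is proved in Section 9.

**Lemma 5.** Let $z_1,\dots,z_n$ be labelled by $c$, let $p_1,\dots,p_n\in(0,1]$, and let $\eta,\gamma\in(0,1/2]$. The procedure SpotBoost makes $t=\lceil\ln(2n/\gamma)/\eta\rceil$ ERM calls of size $O((d/\eta)\ln(1/\eta))$, and $t\sum_ip_i$ evaluations in expectation. It returns a pool of $t$ hypotheses. With probability at least $1-\gamma$, the profile satisfies $f(z_i)\le6\eta/p_i$ for all $i$.

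For a threshold $\theta=2^{-J}$ and a sequence $Z=(z_1,\dots,z_n)$, put
$$n_j=\min\{n,\lceil(j+1)^42^{-j}n\rceil\},\qquad1\le j\le J.$$
Note that $n_1=n$. Call a pool *good for $Z$* if $f(z_i)\le2^{-j}/4$ whenever $j\le J$ and $i\le n_j$. The second lemma, proved in Section 7, bounds the heavy parts of good pools.

**Lemma 6.** Let $Z\sim\mathcal D^n$, and let $F$ be a random pool that may depend on $Z$. Put $g=f\cdot\mathbf 1\{f>\theta\}$ if $F$ is good for $Z$, and $g=0$ otherwise. Let $g'$ be an independent copy of $g$. For every integer $q\ge1$,
$$\big\|\mathbb E_x[gg']\big\|_q\le C\,\frac{d+q}{n},\qquad \big\|\mathbb E_x[g]\big\|_q\le C\Big(\frac{d+q}n\Big)^{3/4}\theta^{-1/2}.$$

Given five pools, a *committee* consists of $2r-1$ independent uniform draws, taken from the pools in cyclic order. Each pool supplies at most $\lceil(2r-1)/5\rceil$ voters, which is at most $r/2$ for every $r\ge2$.

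**Lemma 7.** Fix five pools with profiles $f_i$, and put $g_i=f_i\mathbf 1\{f_i>\theta\}$. The probability that the majority of a committee errs at $x$ is at most

1. $(4\theta)^r$, if no pool is heavy at $x$;
2. $4^r\theta^{r/2}\sum_ig_i(x)$, if exactly one pool is heavy at $x$;
3. $10\sum_{i<j}g_i(x)g_j(x)$, otherwise.

**Algorithm 1** (the learner of Theorem 2).

1. Take six disjoint parts of the sample, each of size $n=\lfloor m/6\rfloor$.
2. Set $J=\lceil\log_2(16K)\rceil$, $\theta=2^{-J}$, and $p_i=\max\{2^{j-J}:j\le J,\ n_j\ge i\}$.
3. Run SpotBoost on each of the first five parts, with these $p_i$, $\eta=\theta/24$ and $\gamma=\delta/100$.
4. Draw $\ell=\lceil\log_2(4/\delta)\rceil$ independent committees from the five pools.
5. Output the committee whose majority makes the fewest mistakes on the sixth part.

*Proof of Theorem 2.* If $i\le n_j$, then $6\eta/p_i\le2^{-j}/4$. So by Lemma 5, each pool is good for its part with probability at least $1-\delta/100$.

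Apply Lemma 6 and Markov's inequality with $q=\lceil\ln(100/\delta)\rceil$. With probability at least $1-\delta/5$, all five pools are good, and
$$\mathbb E_x[g_ig_j]\le C\varepsilon\quad(i\ne j),\qquad\mathbb E_x[g_i]\le C\varepsilon^{3/4}\theta^{-1/2}.$$
Fix such pools. By Lemma 7, the expected error of a committee is at most
$$(4\theta)^r+C\,4^r\theta^{(r-1)/2}\varepsilon^{3/4}+C\varepsilon .$$
Since $16\theta\le\varepsilon^{1/r}$, the first term is at most $\varepsilon$. Since $r\ge2$,
$$4^r\theta^{(r-1)/2}=4(16\theta)^{(r-1)/2}\le4\varepsilon^{(r-1)/(2r)}\le4\varepsilon^{1/4}.$$
The expected error is therefore $O(\varepsilon)$, and a committee has error $O(\varepsilon)$ with probability at least $1/2$. With probability at least $1-\delta/4$, one of the $\ell$ committees has this error.

The sixth part is independent of the committees. Write $\hat{\mathcal L}$ for the empirical error on it. By Chernoff's inequality, with probability at least $1-\delta/4$ all $\ell$ committees satisfy
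$$\mathcal L\le2\hat{\mathcal L}+C\ln(8\ell/\delta)/n,\qquad \hat{\mathcal L}\le2\mathcal L+C\ln(8\ell/\delta)/n.$$
Hence the selected committee has error $O(\varepsilon)$. The total failure probability is below $\delta$.

It remains to count the costs. We have $\eta=\Theta(1/K)$, so Lemma 5 gives the stated number and size of calls. Also,
$$\sum_ip_i\le\sum_{j\le J}2^{j-J}n_j=O(\theta nJ^5+1).$$
As $K\le m$, step 3 uses $O(m\ln^5(eK)\ln(m/\delta))$ evaluations in expectation. Step 5 uses $O(rm\ell)$ evaluations. ∎

*Proof of Lemma 7.* The majority errs only if some $r$ voters all err, and there are at most $4^r$ sets of $r$ voters. This gives part 1.

Suppose that only pool $i$ is heavy. A set of $r$ voters contains at least $r/2$ from the other pools. If it also contains a voter from pool $i$, all its members err with probability at most $\theta^{r/2}g_i(x)$. If it does not, that probability is at most $\theta^r\le\theta^{r/2}g_i(x)$. This gives part 2.

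For part 3, count the ordered pairs of erring voters that come from different pools. If the majority errs, there are at least $r\cdot r/2$ such pairs. Their expected number is at most $20(r/2)^2\max_{i\ne j}f_i(x)f_j(x)$. The maximum is attained by two heavy pools, so Markov's inequality gives the claim. ∎

## 7 Overlap of Independent Pools

Call a random set $B\subseteq\mathcal X$ *$a$-thin* if, for every fixed $R\subseteq\mathcal X$ and every $u\ge1$,
$$\mathbb P\Big[\mathcal D(B\cap R)>\big(a(d+u)\big)^{3/4}\mathcal D(R)^{1/4}\Big]\le e^{-u}.$$
The next lemma, proved in Appendix A, says that a margin on the sample makes the heavy set thin.

**Lemma 8.** Let $0<\theta\le1$ and $Z\sim\mathcal D^n$. Suppose that the random set $B$ is always either empty, or equal to $\{f>\theta\}$ for some pool with $f\le\theta/4$ on $Z$. Then $B$ is $a$-thin with $a=C\ln(e/\theta)/(\theta n)$.

**Lemma 9.** Let $B$ be $a$-thin, and let $B'$ be $a'$-thin and independent of $B$. For every integer $q\ge1$,
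$$\|\mathcal D(B\cap B')\|_q\le C\sqrt{aa'}\,(d+q),\qquad\|\mathcal D(B)\|_q\le\big(2a(d+q)\big)^{3/4}.$$

*Proof of Lemma 6.* Let $B_j=\{f>2^{-j}\}$ if the pool is good, and $B_j=\emptyset$ otherwise. Then
$$g\le\sum_{j=1}^J2^{1-j}\mathbf 1_{B_j}.$$
Since $(j+1)^42^{-j}$ is bounded, $n_j\ge(j+1)^42^{-j}n/C$. Lemma 8, applied to the first $n_j$ points, shows that $B_j$ is $a_j$-thin with
$$a_j=\frac{C\,4^j}{(j+1)^3n}.$$
Minkowski's inequality and Lemma 9 now give
$$\|\mathbb E_x[gg']\|_q\le C(d+q)\Big(\sum_j2^{-j}\sqrt{a_j}\Big)^2\le C\frac{d+q}n\Big(\sum_j(j+1)^{-3/2}\Big)^2$$
and
$$\|\mathbb E_x[g]\|_q\le C\sum_{j\le J}2^{-j}\big(a_j(d+q)\big)^{3/4}\le C\Big(\frac{d+q}n\Big)^{3/4}\sum_{j\le J}2^{j/2}.$$
The first series converges, and the last sum is $O(\theta^{-1/2})$. ∎

*Proof of Lemma 9.* Taking $R=\mathcal X$ shows that $\mathcal D(B)^{4/3}$ is stochastically dominated by $a(d+1+Y)$, where $Y$ is a standard exponential variable. Since $\|Y\|_q\le q$, the second bound follows.

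For the first bound, let $A$ be an event of probability $\pi>0$, and put $\rho(x)=\mathbb P[x\in B\mid A]$. For $\lambda\in(0,1]$, let $R=\{\rho\ge\lambda\}$, $p=\mathcal D(R)$ and $u=\ln(e/(\lambda\pi))$. Given $A$, the event in the definition of thinness has probability at most $e^{-u}/\pi\le\lambda/2$. Therefore
$$\lambda p\le\mathbb E[\mathcal D(B\cap R)\mid A]\le\big(a(d+u)\big)^{3/4}p^{1/4}+\lambda p/2.$$
Rearranging gives
$$\mathcal D(\rho\ge\lambda)\le(2/\lambda)^{4/3}a(d+u)\le(2/\lambda)^{4/3}\ln(e/\lambda)\,a\big(d+\ln(e/\pi)\big).$$
Integrate this against $\frac32\lambda^{1/2}\,d\lambda$. The integral converges because $\lambda^{-5/6}\ln(e/\lambda)$ is integrable on $(0,1]$. Using $\ln(e/\pi)\le2q\,\pi^{-1/(2q)}$, we get
$$\mathbb E_x[\rho^{3/2}]\le Ca(d+q)\,\pi^{-1/(2q)}.\tag{1}$$

Now draw $x_1,\dots,x_q\sim\mathcal D$ independently. Let $\pi_j=\mathbb P_B[x_1,\dots,x_j\in B]$, with $\pi_0=1$, and let $\alpha_j=\frac32+\frac j{2q}$. For $A=\{x_1,\dots,x_{j-1}\in B\}$ we have $\pi_j=\pi_{j-1}\rho(x_j)$. Since $\rho^{\alpha_j}\le\rho^{3/2}$, (1) gives
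$$\mathbb E_{x_j}[\pi_j^{\alpha_j}]\le Ca(d+q)\,\pi_{j-1}^{\alpha_{j-1}}.$$
This also holds when $\pi_{j-1}=0$. Iterating from $\alpha_q=2$ yields $\mathbb E[\pi_q^2]\le(Ca(d+q))^q$.

Define $\pi_q'$ in the same way from $B'$. By independence, Fubini's theorem and Cauchy–Schwarz,
$$\mathbb E[\mathcal D(B\cap B')^q]=\mathbb E[\pi_q\pi_q']\le\big(C\sqrt{aa'}(d+q)\big)^q.\qquad∎$$

## 8 Bounded Calls with $2^{d+1}-1$ Voters

In this section $r=2^d$. For this $r$, the term $(4\theta)^r$ of Lemma 7 can be eliminated: a random committee is usually correct at *all* points where no pool is heavy.

**Lemma 10.** Consider $r=2^d$ pools, not necessarily distinct, whose profiles are at most $\theta$ on a set $G$. Draw one hypothesis from each, independently. Let $\alpha$ be the probability that these hypotheses all err at a common point of $G$. Then $\alpha^{2^r}\le(d+1)r\theta$.

*Proof of Theorem 3.* Let $\theta$ be the largest power of two with
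$$(d+1)r\theta\le4^{-(r+1)2^r}.$$
It depends only on $d$, and $\theta\le2^{-8}$. If $K=\varepsilon^{-1/r}\le1/\theta$, the learner of Theorem 2 already has call size bounded in terms of $d$. We may therefore assume $m\ge K^r>\theta^{-2}$.

We use Algorithm 1 with this $\theta$ and a different construction of the five pools. From each of the first five parts, take a block $Z_0$ of size $\lfloor n/2\rfloor$ and $b=2/\theta$ further disjoint blocks $Z_1,\dots,Z_b$. Each further block has size $\lfloor n\theta/4\rfloor\ge n\theta/8$.

For each $l\in[b]$, run SpotBoost on the concatenation of $Z_0$ and $Z_l$, with all $p_i=1$, $\eta=\theta/48$ and $\gamma=\delta/(100b)$. The call size depends only on $d$. Say that run $l$ succeeds if its profile $f^{(l)}$ is at most $\theta/8$ on its input. The pool of this part is the concatenation of the $b$ outputs, so its profile is $f=\frac1b\sum_lf^{(l)}$.

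Let $B_l=\{f^{(l)}>\theta/2\}$ if run $l$ succeeds, and $B_l=\emptyset$ otherwise. If all runs succeed, the pool is good for $Z_0$. In that case we also have
$$\{f>\theta\}\subseteq\bigcup_{l<l'}B_l\cap B_{l'},$$
because a point in at most one $B_l$ has $f\le\theta/2+1/b=\theta$.

Conditionally on $Z_0$, the sets $B_l$ are independent. By Lemma 8 applied to $Z_l$, they are $(C\theta^{-3}/m)$-thin. With $q=\lceil\ln(100/\delta)\rceil$, Lemma 9 gives
$$\Big\|\sum_{l<l'}\mathcal D(B_l\cap B_{l'})\Big\|_q\le C\theta^{-5}\varepsilon .$$
Combine this with Lemmas 5 and 6 and Markov's inequality. With probability at least $1-\delta/5$, the five pools satisfy
$$\mathcal D(f_i>\theta)\le C\theta^{-5}\varepsilon,\qquad\mathbb E_x[g_ig_j]\le C\varepsilon\quad(i\ne j).$$

Fix such pools, and let $G$ be the set of points where none is heavy. By Lemma 10, any given $r$ voters of a committee share an error in $G$ with probability at most $4^{-r-1}$. So with probability at least $3/4$, the majority is correct throughout $G$.

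By parts 2 and 3 of Lemma 7, the expected error outside $G$ is at most $C(4^r\theta^{r/2-5}+1)\varepsilon$. For $d\ge5$ we have $r/2-5\ge r/4$, so $4^r\theta^{r/2-5}\le1$. For $d\le4$ this factor is bounded by a universal constant.

A committee thus has error $O(\varepsilon)$ with probability at least $1/2$. Steps 4 and 5 are analyzed as in the proof of Theorem 2. ∎

*Proof of Lemma 10.* The subsets of $[d+1]$ form exactly $r$ complementary pairs. For the $l$-th pair $\{A,A^c\}$, draw $h_A$ and $h_{A^c}$ from the $l$-th pool, with all draws independent.

A *transversal* selects one hypothesis from each pair. Call it *bad* if its members share an error in $G$. Each transversal is bad with probability $\alpha$. Applying Cauchy–Schwarz once for each pair shows that all $2^r$ transversals are bad with probability at least $\alpha^{2^r}$.

For $i\in[d+1]$, the hypotheses $(h_A)_{A\ni i}$ form a transversal. If it is bad, let $x_i$ be its first common error in a fixed enumeration of $G$. The $r$ hypotheses $h_A$ with $i\notin A$ are independent of this transversal. So the probability that $x_i$ exists and one of them errs at $x_i$ is at most $r\theta$.

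Suppose $\alpha^{2^r}>(d+1)r\theta$. Then, with positive probability, all the $x_i$ exist and $h_A$ errs at $x_i$ exactly when $i\in A$. The points $x_1,\dots,x_{d+1}$ are then distinct and shattered by $\mathcal H$, a contradiction. ∎

## 9 Properties of SpotBoost

SpotBoost doubles the weights of misclassified points, as in Clarkson (1995). It checks point $i$ only with probability $p_i$.

**Algorithm 2** (SpotBoost). Start with $w_1=\dots=w_n=1$, and repeat the following $t$ times.

1. Draw $s=\lceil C(d/\eta)\ln(1/\eta)\rceil$ examples independently, choosing $z_i$ with probability proportional to $w_ip_i$.
2. Run the ERM on them, and append its output $h$ to the pool.
3. For each $i$ independently, evaluate $h(z_i)$ with probability $p_i$. If this reveals a mistake, double $w_i$.

*Proof of Lemma 5.* The counts of calls and evaluations are immediate. For large enough $C$, Lemma 1 with failure probability $\eta/2$ shows that $h$ has expected error at most $\eta$ under the distribution of step 1.

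Let $W=\sum_iw_i$. Given the past, the expected increase of $W$ in one round is
$$\sum_iw_ip_i\,\mathbb P[h\text{ errs at }z_i]\le\eta\sum_iw_ip_i\le\eta W.$$
So at the end, $\mathbb E W\le ne^{\eta t}$.

Let $M_i$ count the rounds in which $h$ errs at $z_i$, whether or not the mistake is revealed. Put $Y_i=e^{p_iM_i/2}/w_i$. In a round with a mistake at $z_i$, step 3 multiplies $Y_i$ in expectation by $e^{p_i/2}(1-p_i/2)\le1$. In other rounds $Y_i$ is unchanged. So at the end, $\mathbb E\sum_iY_i\le n$.

Put $L=\ln(2n/\gamma)\le\eta t$. By Markov's inequality, with probability at least $1-\gamma$ we have both $W\le e^{\eta t+L}$ and $\sum_iY_i\le e^L$. Then $e^{p_iM_i/2}=w_iY_i\le e^{3\eta t}$ for every $i$. Hence $f(z_i)=M_i/t\le6\eta/p_i$. ∎

## Appendix A: Proof of Lemma 8

We apply the voter-sampling argument of Schapire et al. (1998) inside a fixed region. Fix $R$ with $p=\mathcal D(R)>0$, and fix $u\ge1$. Put
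$$\nu=\mathcal D(\cdot\mid R),\qquad\Delta=\frac d\theta\ln\frac e\theta+u,\qquad y=\frac{np}{\Delta}.$$
Since $\Delta\le(d+u)\ln(e/\theta)/\theta$, it suffices to prove the following. With probability at least $1-e^{-u}$, every pool with $f\le\theta/4$ on $Z$ satisfies
$$\nu(f>\theta)\le(C/y)^{3/4}.\tag{2}$$
This is trivial for $y\le32$, so assume $y>32$.

Let $n'$ be the number of sample points in $R$. By Chernoff's inequality, $np/2\le n'\le2np$ except with probability $2e^{-np/8}\le e^{-u}/2$. Condition on such an $n'$. These $n'$ points are independent draws from $\nu$; let $\hat\nu$ be their empirical measure.

Let $M=\lceil12\ln(y)/\theta\rceil$. For $h_1,\dots,h_M\in\mathcal H$, let $V(h_1,\dots,h_M)$ be the set of points where more than $\theta M/2$ of them err. By Sauer's lemma, these sets have at most $(2en'/d)^{dM}$ traces on $2n'$ points. Moreover,
$$\frac d\theta\ln\frac{2en'}d\le\frac d\theta\Big(\ln(4ey)+\ln\frac{\theta\Delta}d+\ln\frac1\theta\Big)\le\Delta\ln(4ey)+2\Delta .$$
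So the logarithm of the number of traces is at most $C\Delta\ln^2y$. By Lemma 2, except with probability $e^{-u}/2$, every such $V$ satisfies
$$\nu(V)\le2\hat\nu(V)+C\ln^2(y)/y.\tag{3}$$

Now take any pool with $f\le\theta/4$ on $Z$, and draw $h_1,\dots,h_M$ from it independently. By Chernoff's inequality, each sample point lies in $V$ with probability at most $e^{-\theta M/12}\le1/y$. Each $x$ with $f(x)>\theta$ lies in $V$ with probability at least $1-e^{-\theta M/8}\ge1/2$. Taking expectations in (3) gives
$$\tfrac12\nu(f>\theta)\le2/y+C\ln^2(y)/y,$$
which implies (2). ∎
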